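# Marching Messages: Inference to Any Accuracy in Sparse Gaussian Graphical Models with an Operation Count Nearly Linear in the Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian graphical models on $N$ nodes whose information matrix has $m$ nonzero entries and known bounds on its eigenvalues. Given a tree decomposition with bags of at most $k$ nodes, we compute all posterior means, and all covariances within bags, to any prescribed accuracy in $O(mk\log k)$ arithmetic operations. For a path decomposition $O(mk)$ operations suffice. These counts depend neither on the accuracy nor on the conditioning. For sparse graphs they improve on the $O(Nk^2)$ operations of the junction tree algorithm, and on the $Nk^{5/4+o(1)}$ obtainable with current fast matrix multiplication. The algorithm is deterministic. Unlike elimination it is approximate, and the counts refer to exact real arithmetic, not to bit operations.

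*Key words:* Graphical models, message passing, loopy graphs, treewidth, Gaussian inference

## 1 Introduction

Inference in a Gaussian graphical model amounts to solving one linear system, for the means, and finding the diagonal of one inverse, for the variances. On a tree, message passing does both in linear time. It is natural to ask how the cost grows as the graph moves away from a tree.

Plarre and Kumar [13] measured this distance by the number $L$ of endpoints of edges outside a spanning tree. They obtained the means and variances in $O(NL^2)$ operations. Feedback message passing [10] needs $O(Nf^2)$, where $f\le L$ is the size of a set of nodes meeting every cycle. The junction tree algorithm [9] needs $O(Nk^2)$, where $k\le f+2$ is the bag size of a tree decomposition. All three counts are quadratic in the parameter, because dense matrices of that order are manipulated throughout the graph.

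Fast matrix multiplication lowers the last count to $Nk^{\omega-1+o(1)}$; see [14] for the factorization. Here $\omega\le 9/4$ [12] is the matrix multiplication exponent. Among the bounds that are linear in $N$ and independent of the conditioning, this is the best published one that we know, even for graphs of bounded degree.

Other methods use sparsity but not the decomposition. Differentiating Wiedemann's determinant algorithm [15] by the method of [3] gives the variances in $O(mN)$ operations. Kelner [6] solves a single system in a number of bit operations of roughly that order. Block Krylov methods invert a sparse matrix with an exponent that exceeds two unless $\omega=2$; see [5].

We show that $O(mk\log k)$ operations suffice, for any prescribed accuracy $\delta$. When $m=O(N)$, this is, up to the logarithm, what the junction tree would achieve if $\omega$ were two. No fast matrix multiplication is used.

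The result has two restrictions. First, the algorithms of [13,10,9] are exact and ours is not, although $\delta$ can be made arbitrarily small at no extra cost. Second, as in those papers, an operation on real numbers counts as one step. Our intermediate numbers are very large, and we claim no improvement in bit complexity.

The main idea is that adding fewer than $N$ weak edges makes inference easier. With suitable new edges, each equation determines one new variable, and the dense eliminations disappear from all but one $k\times k$ problem. A second small perturbation removes the dense elimination there as well.

The ingredients have separate histories. Solving equations one variable at a time is the marching method [1]. The edges that we add are those that relate pathwidth to zero forcing in [2]. Algorithms that are exact in the limit of a small parameter were used for matrix multiplication by Bini and his coauthors, and there they do not change the exponent [4]. The recursion of Section 7 is of the kind used for Sylvester equations in [11]. Our contribution is to use these tools to obtain a cost nearly linear in $k$ for every sparse graph.

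Section 2 gives the setting and the theorem. Sections 3 and 4 introduce the perturbed model and its messages. Sections 5–7 compute the first message. Sections 8 and 9 prove the theorem for paths and for trees, respectively. Section 10 gives pseudo-code, Section 11 compares complexities, and Section 12 concludes.

## 2 The setting

As in [13], let $x\sim\mathcal N(0,\Sigma^{-1})$ be observed through $y=Cx+v$, where $v\sim\mathcal N(0,R)$ and $C,R$ are diagonal. Put
$$J=\Sigma+C^TR^{-1}C,\qquad h=C^TR^{-1}y .$$
The posterior has covariance $J^{-1}$ and mean $J^{-1}h$. We call $(J,h)$ its *information form*. The graph $G$ joins $i\ne j$ when $J_{ij}\neq0$.

We use the following conventions.

1. $m\ge N$ is the number of nonzero entries of $J$.
2. Norms are Euclidean for vectors and spectral for matrices. $J[S]$ and $h[S]$ denote the principal submatrix and the subvector on $S$.
3. Positive lower and upper bounds on the eigenvalues of $J$ are known. After scaling,
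$$I\preceq J\preceq\kappa I,\qquad \|h\|\le1. \tag{1}$$
Crude bounds are enough. For example, $\operatorname{tr}J$ is an upper bound, and $\min_i C_{ii}^2/R_{ii}$ is a lower bound if every node is observed.
4. A *tree decomposition* is a tree of node sets, called bags. The bags containing any given node form a nonempty subtree, and every edge lies in a bag. It is a *path decomposition* if the tree is a path. The treewidth is the least possible maximum bag size, minus one.
5. An *operation* is an addition, subtraction, multiplication or division of real numbers, or a test for zero. No rounding operation is used. Preprocessing that involves only the graph is not counted.

**Theorem 1.** *Let $J$ and $h$ satisfy (1), and let $\kappa$ and $0<\delta\le1$ be given. Suppose that we are given a tree decomposition of $G$ with at most $N$ bags, each of size at most $k$, where $k\ge2$. There is a deterministic algorithm that computes, with absolute error at most $\delta$,*

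- *every posterior mean $[J^{-1}h]_i$, and*
- *every covariance $[J^{-1}]_{ij}$ for which $i$ and $j$ share a bag, including all the variances.*

*It uses $O(mk\log k)$ operations, and $O(mk)$ if the decomposition is a path. The implied constants are absolute.*

## 3 Parametrization

Until the end of Section 8 the decomposition is a path, and we may assume $k\le N$. Number the nodes $1,\dots,N$ in the order of their first appearance along the path. Let $\rho_1,\dots,\rho_N$ list them in the order of their last appearance. Ties are broken arbitrarily.

Put $n=N-k+1$. For $1\le t\le n$ define the *dropped set* and the *window*
$$D_t=\{\rho_1,\dots,\rho_{t-1}\},\qquad W_t=\{1,\dots,t+k-1\}\setminus D_t .$$

**Lemma 2.** *Every bag lies in a window. For $t\le n$, the node $\rho_t$ and all its neighbors have numbers at most $t+k-1$.*

*Proof.* Fix a bag. Let $1,\dots,i$ be the nodes that have appeared up to and including it. Let $\rho_1,\dots,\rho_{s-1}$ be those whose last bag precedes it. The bag is the difference of these two sets, so $i\le s+k-1$, and the bag lies in $W_{\min(s,n)}$.

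If it is the last bag containing $\rho_t$, then $s\le t$, and $\rho_t$ and its neighbors are among $1,\dots,i$. ∎

Thus every window has exactly $k$ nodes, and $W_{t+1}$ is obtained from $W_t$ by replacing $\rho_t$ with $t+k$.

We now join each departing node to the node that replaces it. Let $Z$ be the adjacency matrix of the new edges $\{\rho_t,t+k\}$, $1\le t<n$. For $0<\varepsilon\le1/4$ put
$$J_\varepsilon=J+\varepsilon Z,\qquad X=J_\varepsilon^{-1}.$$
Each node meets at most two new edges, so $\|Z\|\le2$. Therefore
$$J_\varepsilon\succeq\tfrac12I,\qquad \|X\|\le2,\qquad \|X-J^{-1}\|\le4\varepsilon. \tag{2}$$

The perturbed matrix has three structural properties.

- **(P1)** $J_\varepsilon[W_t]=J[W_t]$, since the ends of a new edge never share a window.
- **(P2)** For $t<n$, row $\rho_t$ has the entry $\varepsilon$ in column $t+k$ and zeros in all later columns. This follows from Lemma 2, since any other new edge at $\rho_t$ leads to a node with a smaller number.
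- **(P3)** For $t<n$, the only nonzero entry of row $t+k$ in the columns $D_{t+1}$ is $\varepsilon$, in column $\rho_t$. This follows from (P2) and symmetry.

## 4 The messages

We keep the nodes of a window in $k$ slots. Node $i\le k$ occupies slot $i$, and node $t+k$ inherits the slot of $\rho_t$. Vectors and matrices on a window are indexed by slots.

For $x\in\mathbb R^N$ define $\Lambda_tx=(\xi,\phi)\in\mathbb R^{2k}$ as follows. If node $i$ occupies slot $a$ in $W_t$, then
$$\xi_a=x_i,\qquad \phi_a=\sum_{l\in D_t}[J_\varepsilon]_{il}\,x_l .$$
So $\xi$ lists the variables in the window, and $\phi$ lists the contributions of the dropped variables to their equations.

Fix $t<n$. Write $r=\rho_t$, let $a$ be its slot, and let $g\in\mathbb R^k$ be row $r$ of $J$ restricted to $W_t$. Define a linear map $T_t(\xi,\phi)=(\xi',\phi')$ by
$$
\begin{aligned}
\xi'_a&=-(\phi_a+g^T\xi)/\varepsilon, & \phi'_a&=\varepsilon\,\xi_a,\\
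\xi'_b&=\xi_b, & \phi'_b&=\phi_b+g_b\,\xi_a\qquad(b\ne a).
\end{aligned} \tag{3}
$$
Let $u_t\in\mathbb R^{2k}$ be the unit vector of the coordinate $\xi_a$.

By (P1) and (P2),
$$[J_\varepsilon x]_r=\phi_a+g^T\xi+\varepsilon x_{t+k}.$$
This determines the entering variable $x_{t+k}$. Properties (P1) and (P3) give the new values of $\phi$. Together they yield
$$\Lambda_{t+1}=T_t\Lambda_t+\varepsilon^{-1}u_te_r^TJ_\varepsilon . \tag{4}$$

The message at time $t$ is the posterior mean and covariance of $\Lambda_tx$ in the perturbed model:
$$s_t=\Lambda_tXh,\qquad \Omega_t=\Lambda_tX\Lambda_t^T .$$
Their $\xi$-parts are $(Xh)[W_t]$ and $X[W_t]$.

Since $r\notin D_t$, we have $\Lambda_te_r=u_t$. Substituting (4) and using $J_\varepsilon X=I$, we obtain
$$s_{t+1}=T_ts_t+\varepsilon^{-1}h_r\,u_t, \tag{5}$$
$$\Omega_{t+1}=T_t\Omega_tT_t^T+\varepsilon^{-1}\big(T_tu_tu_t^T+u_tu_t^TT_t^T\big)+\varepsilon^{-2}J_{rr}\,u_tu_t^T. \tag{6}$$
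No matrix is inverted in these recursions.

Let $m_t\geq 1$ be the number of nonzero entries of $g$, so that $\sum_tm_t\le m$. Either $T_t$ or $T_t^T$ can be applied to a vector, in place, in $O(m_t)$ operations. One step of (6) applies $T_t$ to $2k$ columns and $2k$ rows, and then corrects one row and one column. Hence a complete pass costs
$$O(m)\ \text{ for (5)},\qquad O(mk)\ \text{ for (6)}. \tag{7}$$

Finally, $\|g\|\le\kappa$. Splitting (3) into the copied coordinates, the terms added to $\phi$, and the coordinate $\xi'_a$ gives
$$\|T_t\|\le1+(\kappa+\varepsilon)+\frac{1+\kappa}{\varepsilon}\le\gamma:=\frac{3\kappa}{\varepsilon}. \tag{8}$$

## 5 Structure of the first message

Since $D_1$ is empty, the $\phi$-parts of $s_1$ and $\Omega_1$ vanish. It remains to find $(Xb)[W_1]$ for the $k+1$ vectors $b=e_1,\dots,e_k,h$.

By (P2), the rows $\rho_1,\dots,\rho_{n-1}$ and the columns $k+1,\dots,N$ of $J_\varepsilon$ form a triangular matrix with diagonal $\varepsilon$. So for any $b\in\mathbb R^N$ and $\xi\in\mathbb R^k$ there is a unique $x$ with $x[W_1]=\xi$ that satisfies those rows of $J_\varepsilon x=b$. By (4), the vectors $\Lambda_tx$ follow the recursion (5), with $b$ in place of $h$, starting from $(\xi,0)$.

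The remaining rows are those of $W_n$. They read
$$B\Lambda_nx=b[W_n],\qquad B=\big(\,J[W_n]\ \ \ I\,\big).$$
Let $s^0(b)$ be the final vector of the recursion when it starts from zero, and put
$$M=B\,T_{n-1}\cdots T_1\begin{pmatrix}I\\0\end{pmatrix},\qquad w(b)=b[W_n]-Bs^0(b). \tag{9}$$
By linearity, $x$ satisfies all the rows if and only if $M\xi=w(b)$.

**Lemma 3.** *The $k\times k$ matrix $H=M^TM$ satisfies $H\succeq\frac14I$, and*
$$(Xb)[W_1]=H^{-1}M^Tw(b).$$
*The vector $M^Tw(b)$, or the product of $H$ with a vector, can be computed in $O(m)$ operations.*

*Proof.* Take $b=0$, and let $x$ be the vector determined by $\xi$ as above. Then $J_\varepsilon x$ equals $M\xi$ on $W_n$ and vanishes elsewhere. By (2),
$$\|M\xi\|=\|J_\varepsilon x\|\ge\tfrac12\|x\|\ge\tfrac12\|\xi\| .$$
This proves the bound on $H$, and the formula follows from $M\xi=w(b)$. For the cost, apply the factors in (9), or their transposes, one at a time. ∎

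Dense elimination would solve these $k+1$ systems in $O(mk+k^3)$ operations. The next two sections remove the term $k^3$, which matters when $k$ is large.

## 6 Review of the Lanczos recursion

**Lemma 4.** *Let $H$ be a symmetric positive definite $k\times k$ matrix, let $v\in\mathbb R^k$, and let $\nu\ge1$. Then $H^{-\nu}v$ can be computed exactly with $O(k)$ products by $H$ and $O(k(k+\nu))$ other operations.*

*Proof.* Start from $p_{-1}=0$ and $p_0=v$. While $p_j\neq0$, put
$$p_{j+1}=Hp_j-\frac{p_j^THp_j}{p_j^Tp_j}\,p_j-\frac{p_j^Tp_j}{p_{j-1}^Tp_{j-1}}\,p_{j-1},$$
omitting the last term for $j=0$. These vectors are mutually orthogonal [8], so the process stops with $p_\ell=0$ for some $\ell\le k$.

Running the same recursion on polynomials gives a monic $\pi$ of degree $\ell$ with $\pi(H)v=0$. No nonzero polynomial of lower degree annihilates $v$, because $p_0,\dots,p_{\ell-1}$ are independent. Since $H$ is invertible, it follows that $\pi(0)\ne0$.

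Now define polynomials of degree at most $k$ by
$$\psi_0=1,\qquad \psi_{i+1}(z)=\frac1z\left(\psi_i(z)-\frac{\psi_i(0)}{\pi(0)}\,\pi(z)\right).$$
Each step costs $O(k)$ operations, and $H\psi_{i+1}(H)v=\psi_i(H)v$. Hence $H^{-\nu}v=\psi_\nu(H)v$, which we evaluate by Horner's rule. ∎

## 7 Solving many systems at the cost of one

Solving $\nu$ systems separately would take of the order of $\nu k$ products by $H$. Instead, we couple each system weakly to the next. Then only the first has to be solved, and the others follow by marching.

**Lemma 5.** *Let $H\succeq\frac14I$ be a symmetric $k\times k$ matrix. Let $b_1,\dots,b_\nu$ satisfy $\|H^{-1}b_j\|\le2$, and let $0<\eta\le1/8$. With $O(k+\nu)$ products by $H$ and $O(k(k+\nu))$ other operations, one can compute vectors $z_j$ such that*
$$\|z_j-H^{-1}b_j\|\le16\eta\qquad(1\le j\le\nu).$$

*Proof.* Define $z_{\nu+1}=0$ and
$$Hz_j+\eta z_{j+1}=b_j\qquad(1\le j\le \nu). \tag{10}$$
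Then $z_j=H^{-1}b_j-\eta H^{-1}z_{j+1}$. Since $\|\eta H^{-1}\|\le4\eta\le1/2$, downward induction gives $\|z_j\|\le4$. The error bound follows.

Unrolling (10), we find
$$z_1=H^{-\nu}v,\qquad v=\sum_{j=1}^{\nu}(-\eta)^{j-1}H^{\nu-j}b_j. \tag{11}$$
Horner's rule gives $v$ with $\nu-1$ products, and Lemma 4 gives $z_1$ exactly. Each of the other vectors then takes one more product:
$$z_{j+1}=(b_j-Hz_j)/\eta. \tag{12}$$
∎

## 8 Message passing for path decompositions

We set
$$\varepsilon=\frac\delta5,\qquad \eta=\frac{\varepsilon}{16k\gamma^{2N}} . \tag{13}$$
These numbers take $O(\log N)$ operations to compute.

### 8.1 Stage 1: The right-hand sides

Compute $M^Tw(b)$ for $b=e_1,\dots,e_k,h$. By Lemma 3 this takes $O(mk)$ operations.

### 8.2 Stage 2: The first message

Apply Lemma 5 to these $\nu=k+1$ vectors. Its hypotheses hold by Lemma 3 and (2). The cost is $O(mk+k^2)=O(mk)$.

We obtain $s_1$ with error at most $16\eta$, and $\Omega_1$ with error at most $16k\eta$. Replace the computed $\Omega_1$ by its symmetric part, which does not increase the error.

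### 8.3 Stage 3: Marching

Run (5) and (6). Whenever a node enters the window, record its mean and its covariances with the nodes of the window. Later steps do not alter these values while the nodes concerned remain in the window. By (7), the cost is $O(mk)$.

The additive terms in (5) and (6) are known exactly. So the errors in $s_t$ and $\Omega_t$ evolve by $e\mapsto T_te$ and $E\mapsto T_tET_t^T$, respectively. By (8) and (13), both remain at most $16k\eta\gamma^{2N}=\varepsilon$. By (2), passing from $X$ to $J^{-1}$ adds at most $4\varepsilon$. With Lemma 2, we have proved the following.

**Proposition 6.** *Assume (1) and $0<\delta\le1$, and let a path decomposition with bags of size at most $k$ be given. In $O(mk)$ operations, the three stages compute approximations to $(J^{-1}h)[S]$ and $J^{-1}[S]$ for every bag $S$. Each has error at most $\delta$ in norm, and the computed matrices are symmetric.*

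This contains the statement about paths in Theorem 1.

## 9 Message passing for tree decompositions

We cut the tree into clusters that are large enough to pay for a dense $k\times k$ message. Inside each cluster we use Proposition 6.

### 9.1 The clusters

Root the tree. By duplicating bags, arrange that every bag has at most two children and that there are at most $2N$ bags. Working upwards, detach the remaining subtree at a bag as soon as it contains at least $k^2$ bags. What is left at the root forms the last cluster.

Every cluster has fewer than $2k^2$ bags. The number $c$ of cut edges satisfies $c\le2N/k^2\le N/2$.

For a cluster $\alpha$, define the following sets.

- $V_\alpha$ is the union of its bags.
- $U_\alpha$ is the union of the bags in $\alpha$ and in all its descendants.
- $S_\alpha$ is the intersection of the two bags at the cut edge above $\alpha$, if $\alpha$ is not the root. Thus $|S_\alpha|\le k$.

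Consider the graph on $V_\alpha$ formed by the edges of $G$ together with cliques on $S_\alpha$ and on $S_\beta$ for each child $\beta$. The bags of $\alpha$ form a tree decomposition of this graph, because three pairwise intersecting subtrees of a tree have a common vertex.

We convert it to a path decomposition by the standard construction [7]. Remove a bag that leaves components of at most half the size. Convert the components recursively, concatenate the results, and add the removed bag to every new bag. A node that occurs in two components lies in the removed bag, so the result is a path decomposition. Its bags have size at most $k(2+2\log_2k)$, and every old bag lies in a new one.

### 9.2 The messages between clusters

Let $(A_\alpha,a_\alpha)$ and $(F_\alpha,f_\alpha)$ be the information forms of the marginals on $V_\alpha$ and $S_\alpha$ in the model $(J[U_\alpha],h[U_\alpha])$. Let $(\hat A_\alpha,\hat a_\alpha)$ and $(\hat F_\alpha,\hat f_\alpha)$ be the corresponding forms in the full model. At the root the two models coincide. In sums, matrices and vectors are padded with zeros.

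The sets $U_\beta\setminus S_\beta$, for the children $\beta$ of $\alpha$, partition $U_\alpha\setminus V_\alpha$. Each has no neighbors outside itself other than nodes of $S_\beta$. Eliminating these sets gives
$$A_\alpha=J[V_\alpha]+\sum_\beta\big(F_\beta-J[S_\beta]\big),\qquad a_\alpha=h[V_\alpha]+\sum_\beta\big(f_\beta-h[S_\beta]\big). \tag{14}$$
Eliminating the nodes outside $U_\alpha$ changes only the entries on $S_\alpha$. Comparing the two marginals on $S_\alpha$ identifies the change:
$$\hat A_\alpha=A_\alpha+\hat F_\alpha-F_\alpha,\qquad \hat a_\alpha=a_\alpha+\hat f_\alpha-f_\alpha. \tag{15}$$

The algorithm makes two passes.

- *Upward.* Each cluster other than the root applies Proposition 6 to (14). It reads off the covariance $Q$ and mean $q$ on $S_\alpha$, and sends $(F_\alpha,f_\alpha)=(Q^{-1},Q^{-1}q)$ to its parent.
- *Downward.* Each cluster applies Proposition 6 to (15), or to (14) at the root. This gives the required output on its bags. It then forms $(\hat F_\beta,\hat f_\beta)$ for each child $\beta$ in the same way, from the covariance and mean on $S_\beta$.

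There are $2c+1\le N+1$ calls in all.

### 9.3 Accuracy

The exact matrices $A_\alpha,\hat A_\alpha,F_\alpha,\hat F_\alpha$ are Schur complements of principal submatrices of $J$. Their eigenvalues therefore lie in $[1,\kappa]$. The corresponding means have norm at most one, so the information vectors have norm at most $\kappa$.

Put $\lambda=60N\kappa^2$, and run every call with tolerance
$$\theta=\delta\lambda^{-(N+1)} . \tag{16}$$
We show by induction that, before the $j$-th call, all messages have error at most $e=\theta\lambda^{j-1}$. Note that $\lambda e\le\delta\le1$.

The input of the call involves at most $c+2\le3N$ messages. So the computed pair $(\tilde A,\tilde a)$ differs from the exact pair $(A,a)$ by at most $3Ne\le1/2$ in each component. In particular, $(2\tilde A,\tilde a/(2\kappa))$ satisfies (1) with $3\kappa$ in place of $\kappa$. Applying Proposition 6 to this pair with tolerance $\theta/(4\kappa)$, and rescaling, gives the tolerance $\theta$ that we asked for.

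We now use the identities
$$\tilde A^{-1}-A^{-1}=\tilde A^{-1}(A-\tilde A)A^{-1},$$
$$\tilde A^{-1}\tilde a-A^{-1}a=\tilde A^{-1}\big(\tilde a-a-(\tilde A-A)A^{-1}a\big).$$
Since $\|\tilde A^{-1}\|\le2$, their right sides have norms at most $6Ne$ and $12Ne$. Adding $\theta$, the output of the call on each bag has error at most
$$e'=15Ne=\frac{\lambda e}{4\kappa^2}\le\frac{\delta}{4\kappa^2}. \tag{17}$$

An exact covariance $Q$ satisfies $Q\succeq I/\kappa$. By (17), its computed value $\tilde Q$ is positive definite, with $\|\tilde Q^{-1}\|\le2\kappa$. The same two identities, applied to $(Q,q)$, bound the error of each new message by $4\kappa^2e'=\lambda e$. This completes the induction, and (17) gives the accuracy claimed in Theorem 1.

### 9.4 Number of operations

Let $m_\alpha$ be the number of positions in the sparsity pattern used in cluster $\alpha$.

A nonzero entry $(i,j)$ of $J$ occurs in a connected set of clusters. Their number is one more than the number of cut edges whose separator contains both $i$ and $j$. The cliques on the separators add at most $2k^2c$ positions. Hence
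$$\sum_\alpha m_\alpha\le m+3k^2c\le m+6N\le7m .$$

By Proposition 6, the calls cost $O\big(\sum_\alpha m_\alpha k\log k\big)=O(mk\log k)$ in total. Forming the messages costs $O(ck^3)=O(Nk)$, and (16) costs $O(\log N)$. This completes the proof of Theorem 1. ∎

## 10 The complete algorithm

**Procedure** PATH$(J,h,\kappa,\delta)$, for a path decomposition

1. Form the windows, and set $\varepsilon$ and $\eta$ by (13).
2. Compute $b_j=M^Tw(e_j)$ for $j\le k$, and $b_{k+1}=M^Tw(h)$, by (9).
3. Compute $z_1$ from (11) and Lemma 4, and $z_2,\dots,z_{k+1}$ from (12).
4. Set $s_1=(z_{k+1},0)$. Set the $\xi$-block of $\Omega_1$ to the symmetric part of $(z_1\ \cdots\ z_k)$, and its other blocks to zero. Record these means and covariances.
5. For $t=1$ to $n-1$, update by (5) and (6), and record the entries of node $t+k$.

**Begin algorithm**

*Input:* $J$, $h$, $\kappa$, $\delta$, and a tree decomposition.

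*Output:* The means, and the covariances within bags, with error at most $\delta$.

1. Form the clusters and their path decompositions. Set $\theta$ by (16).
2. For each cluster other than the root, children first: form (14), call PATH with the scaling of Section 9.3, and send $(F_\alpha,f_\alpha)$ upwards.
3. For each cluster, parents first: form (15), or (14) at the root, and call PATH in the same way. Record the output, and send $(\hat F_\beta,\hat f_\beta)$ to each child.

**End algorithm.**

## 11 Complexity of the algorithms

Table 1 compares the operation counts for the means and variances.

| Method | Operations | Output |
|---|---|---|
| Extended message passing [13] | $O(NL^2)$ | exact |
| Feedback message passing [10] | $O(Nf^2)$ | exact |
| Junction tree [9] | $O(Nk^2)$ | exact |
| Junction tree with fast multiplication | $Nk^{5/4+o(1)}$ | exact |
| Theorem 1, tree decomposition | $O(mk\log k)$ | within any $\delta$ |
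| Theorem 1, path decomposition | $O(mk)$ | within any $\delta$ |

*Table 1. Arithmetic operations for inference in a loopy Gaussian model.*

Adding the $L$ special nodes of [13] to every bag of a decomposition of the spanning tree gives $k\le L+2$. For $m=O(N)$, the count $O(NL^2)$ thus becomes $O(NL\log L)$, and it is smaller still when the treewidth is below $L$.

The gain over the fourth row is polynomial in $k$ whenever $m/N\le k^{1/4-\sigma}$ for a fixed $\sigma>0$. For denser graphs, that row can be the better one.

A single bag containing every node is a path decomposition. So Theorem 1 also gives all $N^2$ entries of $J^{-1}$, to any accuracy, in $O(mN)$ operations. For $m=O(N)$ this is a constant number of operations per entry.

### Example

Consider a linear state space model with $K$ time steps and a state of dimension $d$. Let the initial covariance and the noise covariances be diagonal and positive, and let each coordinate be observed in noise. The transition matrices may vary with time and may be singular. We assume that each of their rows has a bounded number of nonzero entries.

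Then $m=O(Kd)$, and the pairs of consecutive states form a path decomposition with $k=2d$. The Kalman smoother takes $O(Kd^3)$ operations, or $Kd^{9/4+o(1)}$ with fast multiplication. Theorem 1 gives all the smoothed means and all the $d\times d$ smoothed covariance matrices, to any accuracy, in $O(Kd^2)$ operations. This is the order of the number of entries returned.

## 12 Concluding remarks

In a sparse Gaussian model, an arbitrarily small change replaces most dense eliminations by sparse recursions. As a result, the number of operations needed for any prescribed accuracy grows almost linearly with the treewidth.

The price is numerical range. The recursions divide repeatedly by $\varepsilon$ and $\eta$ and rely on exact cancellation, so the algorithm is not suitable for fixed-precision arithmetic.

We do not know whether the same count can be attained with zero error, or with numbers of logarithmic length. It would also be interesting to remove the factor $\log k$ for general tree decompositions.
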